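# Limits of Polynomial Time Learnability for Cograph Patterns with Repeated Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A cograph pattern is a cograph in which some vertices carry variables that stand for arbitrary cographs. Shoudai et al. proved that, over an infinite alphabet, the languages of patterns with no repeated variable are polynomial time inductively inferable from positive data. We determine how far this extends when at most $r\ge1$ variables are repeated, each occurring at most $d\ge2$ times. Learners are consistent and conservative, and they output cograph patterns. Firstly, we show that over every alphabet, one variable with three occurrences makes the membership problem NP-complete and rules out polynomial time inference unless P = NP. The same holds for unboundedly many variables with two occurrences. Secondly, for $d=2$ and fixed $r$, we solve the membership problem in polynomial time. Over an infinite alphabet we also give a learner with update time $O(n^{r+6.5})$, whereas $O(n^{r+1-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis. Finally, we conclude that over an infinite alphabet, assuming P ≠ NP, the class is polynomial time inductively inferable exactly when $d=2$ and $r$ is finite.

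**key words:** *cograph pattern, repeated variable, inductive inference, associative-commutative matching, conditional lower bound*

## 1. Introduction

We consider learning graph patterns that can require several parts of a graph to be isomorphic. Shoudai, Yoshimura, Suzuki, Uchida and Miyahara [19] introduced cograph patterns, in which such a requirement is expressed by repeating a variable. A pattern is *linear* if no variable is repeated. For linear patterns they solved the membership problem in polynomial time and, over an infinite alphabet, also the minimal language (MINL) problem. From this they derived polynomial time inductive inferability from positive data.

For unrestricted patterns they proved that membership is NP-complete. In their reduction, the number of repeated variables, the number of occurrences of each, and the number of vertex labels are all unbounded. They took this as evidence that learning is difficult, but gave no lower bound for learners.

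In this paper, we locate the boundary between these two cases. Let $\mathcal P_{r,d}$ be the set of patterns in which at most $r$ variables are repeated and no variable occurs more than $d$ times. The number of unrepeated variables is unrestricted. The following table gives our results, where $n$ is the input size and SETH is the Strong Exponential Time Hypothesis.

| Class | Membership | MINL and update time of a learner |
|---|---|---|
| $d=2$, fixed $r\ge1$: upper bound | $O(n^{r+3.5})$, and $O(n^{r+1})$ for each fixed pattern | $O(n^{r+6.5})$ over an infinite alphabet |
| $d=2$, fixed $r\ge1$: under SETH | not $O(n^{r+1-\varepsilon})$, even for one fixed pattern | not $O(n^{r+1-\varepsilon})$ |
| $d\ge3$ or $r=\infty$ | NP-complete | not polynomial unless P = NP |

Only the upper bound in the last column needs an infinite alphabet. All lower bounds hold for unlabeled cographs. Those for learners apply to every consistent and conservative learner whose hypotheses are cograph patterns, inside or outside the target class. Thus the main theorem of [19] survives when one variable gets a second occurrence, and it fails when that variable gets a third, unless P = NP.

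String patterns behave differently. With a bounded number of repeated variables, they can be matched in polynomial time however often those variables occur [10]. Recent matching algorithms for unordered term tree patterns with height constraints assume linearity [14].

The closest earlier work concerns associative-commutative (AC) matching, since a cograph pattern is a term over two AC operations. AC matching is NP-complete in general and polynomial for linear terms [5]. It remains NP-complete when each variable occurs at most twice [20], so our membership result for $r=\infty$ is a counterpart of a known fact. It is also W[1]-hard in the number of variables [2]. Hermann and Kolaitis [12] used graph matching techniques to solve several cases with two occurrences per variable. Their terms are *elementary*, so different operations are not nested. Our algorithm shares their idea of treating two occurrences as the ends of an edge, but it must also decide where nested subterms are placed. To our knowledge, the hardness for a single repeated variable, the bounds on the exponent, and the classification of learnability are new.

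We use two further known ideas. Reducing membership to the search for a minimal pattern goes back to work on strings [3], [9]. Splitting a formula's variables into groups to obtain a SETH bound is due to Williams [21] and Pătraşcu and Williams [16].

Section 2 fixes notation. Section 3 defines the problems, proves the lower bounds and states the classification. Sections 4 and 5 give the algorithms for the membership and MINL problems. Section 6 lists the remaining questions.

## 2. Preliminaries

Let $\Sigma$ be a nonempty alphabet and $\mathcal X$ an infinite set of *variables*, disjoint from $\Sigma$. Graphs are finite, nonempty, simple and vertex-labeled. We write $\cong$ for label-preserving isomorphism and do not distinguish isomorphic members of a language. The *size* of a graph is its number of vertices plus its number of edges.

We write $\oplus$ for disjoint union and $\otimes$ for join, which adds all edges between its operands. A single vertex is denoted by its label. We fix $a\in\Sigma$, and $K_j$ denotes the clique on $j$ vertices labeled $a$.

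**Definition 1** (Cograph pattern [19]): A *cograph pattern*, or *pattern*, is a graph built by $\oplus$ and $\otimes$ from single vertices labeled in $\Sigma\cup\mathcal X$. A vertex labeled $x\in\mathcal X$ is an *occurrence* of $x$, and any other vertex is a *constant*. A *cograph* is a pattern without variables.

A *substitution* $\theta$ assigns a pattern $x\theta$ to each variable $x$. It extends to patterns by fixing constants and putting $(f\circ f')\theta=f\theta\circ f'\theta$ for $\circ\in\{\oplus,\otimes\}$. We write $\{x/f\}$ for the substitution that replaces only $x$, by $f$. We write $f\preceq g$ if $f\cong g\theta$ for some $\theta$. The *language* $L(g)$ is the set of cographs $G$ with $G\preceq g$. Clearly $f\preceq g$ implies $L(f)\subseteq L(g)$.

**Definition 2:** For $r\in\{1,2,\dots,\infty\}$ and $d\in\{2,3,\dots,\infty\}$, let $\mathcal P_{r,d}$ be the set of patterns in which at most $r$ variables occur more than once and none occurs more than $d$ times. Let $\mathcal L_{r,d}=\{L(g)\mid g\in\mathcal P_{r,d}\}$.

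The *$\oplus$-parts* of a pattern are its connected components. Its *$\otimes$-parts* are the subgraphs induced by the components of its complement.

Every pattern $g$ has a unique *cotree* $T[g]$, computable in linear time [7], [8]. Its leaves are the vertices of $g$, and $g[u]$ denotes the subgraph induced by the leaves below a node $u$. An internal node $u$ has a label $\lambda(u)\in\{\oplus,\otimes\}$ and at least two children. The graphs $g[c]$ for its children $c$ are the $\lambda(u)$-parts of $g[u]$. The root has depth 0, and there are fewer than $2|V(g)|$ nodes.

**Definition 3** (Embedding): Let $g$ and $f$ be patterns with $|V(g)|\ge2$. An *embedding* $\mu$ of $g$ in $f$ maps each occurrence in $T[g]$ to a nonempty set of nodes of $T[f]$, and each other node to a single node with the same label, subject to the following conditions.

1. The root is mapped to the root.
2. For every internal node $u$, the images of the children of $u$ partition the children of $\mu(u)$.

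The *value* of an occurrence $h$ is the subgraph of $f$ induced by the leaves below $\mu(h)$. The embedding is *coherent* if occurrences of the same variable have isomorphic values.

**Proposition 1:** Let $|V(g)|\ge2$. Then $f\cong g\theta$ if and only if there is an embedding $\mu$ of $g$ in $f$ in which every occurrence of each variable $x$ has value $x\theta$. For such an embedding, $f[\mu(u)]\cong g[u]\theta$ whenever $u$ is not an occurrence.

**Proof.** Let $u$ be an internal node with label $\circ$. The $\circ$-parts of $g[u]\theta$ are those of the graphs $g[c]\theta$, taken together over the children $c$ of $u$. If $c$ is not an occurrence, then $g[c]\theta$ is a single $\circ$-part, because it is a constant or is formed by the other operation. Both directions follow by induction on the cotree. □

Thus $f\preceq g$ if and only if a coherent embedding exists. An embedding preserves depth, and distinct nodes have disjoint images. The value of an occurrence with parent $u$ has fewer vertices than $f[\mu(u)]$, since $u$ has another child.

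Running times refer to a RAM on which labels are compared in unit time. Constants in $O$-notation may depend on $r$ when $r$ is fixed.

## 3. Inductive Inference of Cograph Pattern Languages with Repeated Variables

### 3.1 Problems and Learners

**Membership Problem for $\mathcal L_{r,d}$**
**Instance:** A pattern $g\in\mathcal P_{r,d}$ and a cograph $G$.
**Question:** Is $G\in L(g)$?

**MINL Problem for $\mathcal L_{r,d}$**
**Instance:** A nonempty finite set $S$ of cographs.
**Question:** Find $g\in\mathcal P_{r,d}$ such that $L(g)$ is inclusion-minimal among the members of $\mathcal L_{r,d}$ that contain $S$.

A *text* for $L$ is an infinite sequence whose members are exactly those of $L$. A *learner* is an algorithm that reads cographs $G_1,G_2,\dots$ and outputs a pattern $h_i$ after reading $G_i$. We say that it *infers* a class if the following hold on every text for every language $L$ in the class.

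1. The outputs converge to a pattern with language $L$.
2. It is *consistent*: $G_1,\dots,G_i\in L(h_i)$.
3. It is *conservative*: $h_{i+1}=h_i$ whenever $G_{i+1}\in L(h_i)$.

The *update time* is the time spent computing $h_i$, as a function of the total size $n$ of $G_1,\dots,G_i$. A class is *polynomial time inductively inferable from positive data* if some learner infers it with polynomial update time. This is the notion behind the criterion of Angluin [4] and Shinohara [18] used in [19]. Without conditions such as 2 and 3, a learner can meet the time bound merely by postponing its work [17].

A cograph $G$ belongs to the languages of only finitely many patterns, up to renaming of variables [19, Lemma 1]. Indeed, such a pattern has at most $|V(G)|$ vertices and uses only constants of $G$. This property gives *finite thickness*, and the criterion takes the following form.

**Proposition 2** ([4], [18]): Consider the learner that keeps its hypothesis when the new example belongs to its language, and otherwise outputs a MINL solution for all examples read so far. This learner infers $\mathcal L_{r,d}$.

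We call a nonempty finite set $S\subseteq L(g)$ *characteristic* for $g$ if every cograph pattern $q$ with $S\subseteq L(q)$ satisfies $L(g)\subseteq L(q)$. Every pattern has such a set. Take one $G\in L(g)$, and for each of the finitely many languages that contain $G$ but not all of $L(g)$, add a member of $L(g)$ that it misses.

**Lemma 1:** Let $S$ be characteristic for $g\in\mathcal P_{r,d}$, and let $G$ be a cograph.

1. If a learner that infers $\mathcal L_{r,d}$ reads $S$ and then $G$, it keeps its hypothesis at the last step if and only if $G\in L(g)$.
2. If $q$ is a MINL solution for $S\cup\{G\}$, then $L(q)=L(g)$ if and only if $G\in L(g)$.

**Proof.** Let $h$ be the hypothesis after $S$. Consistency gives $L(g)\subseteq L(h)$. If we extend $S$ to a text for $L(g)$, the conservative learner never leaves $h$. Hence $L(h)=L(g)$. The sequence consisting of $S$ and then $G$ begins a text for $L(x)\in\mathcal L_{r,d}$, the set of all cographs. Consistency and conservativeness on that text give statement 1.

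In statement 2 we always have $L(g)\subseteq L(q)$. If $G\in L(g)$, minimality gives equality. Otherwise $G\in L(q)\setminus L(g)$. □

### 3.2 Lower Bounds

Our constructions use only the label $a$. For an integer $b\ge1$, define the *tags*
$$F_j=K_{j+1}\oplus K_{2b+3-j}\qquad(0\le j\le b).$$
They are pairwise non-isomorphic and have $\ell=2b+4$ vertices each. A tag is disconnected, so it is a single $\otimes$-part. We use two families of patterns:
$$p_k=x\oplus x\oplus x\oplus\bigoplus_{i=1}^k(F_i\otimes y_i),\quad\text{with } b=2k,$$
$$g_r=z\oplus(a\otimes x_1\otimes\cdots\otimes x_r)\oplus\bigoplus_{i=1}^r(K_2\otimes x_i\otimes y_i).$$
We have $p_k\in\mathcal P_{1,3}$ and $g_r\in\mathcal P_{r,2}$. Their cotrees have heights 4 and 2, respectively.

**Lemma 2:** Given $p_k$ and a cograph $G$, it is NP-hard to decide whether $G\in L(p_k)$.

**Proof.** We reduce from Exact Cover by 3-Sets [11]. Let $\mathcal C$ be a set of 3-element subsets of $\{1,\dots,k\}$. For $e\in\mathcal C$ put $C_e=\bigotimes_{i\in e}F_i$. These graphs are connected and pairwise non-isomorphic. Let $G$ be the disjoint union of three copies of $a\oplus\bigoplus_{e\in\mathcal C}C_e$.

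Suppose that $\mathcal C'\subseteq\mathcal C$ is an exact cover. For $i\in e\in\mathcal C'$, replace $y_i$ by $\bigotimes_{j\in e\setminus\{i\}}F_j$. Replace $x$ by $a\oplus\bigoplus_{e\in\mathcal C\setminus\mathcal C'}C_e$. The result is $G$.

Conversely, let $G\cong p_k\theta$. Each $F_i\otimes y_i\theta$ is a component having $F_i$ as a $\otimes$-part. It is therefore a copy of some $C_{e(i)}$ with $i\in e(i)$. If $x\theta$ has $m_e$ components isomorphic to $C_e$, then
$$3=3m_e+|\{i\mid e(i)=e\}|.$$
So each $e$ is chosen by none or by all three of its elements. The chosen sets form an exact cover. □

A *universal vertex* of a component is a $\otimes$-part of it with one vertex. We use the following observation twice.

**Proposition 3:** Let $G\cong g_r\theta$, and suppose that no component of $G$ has more than two universal vertices. Then each component $C_i=K_2\otimes x_i\theta\otimes y_i\theta$ $(1\le i\le r)$ has exactly two. The component $C_0=a\otimes x_1\theta\otimes\cdots\otimes x_r\theta$ has exactly one, and each of its other $\otimes$-parts is isomorphic to a $\otimes$-part of one of $C_1,\dots,C_r$.

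**Proof.** The factor $K_2$ already gives $C_i$ two universal vertices, so no $\otimes$-part of $x_i\theta$ is a single vertex. The $\otimes$-parts of $C_0$ are $a$ and those of the $x_i\theta$. □

**Lemma 3:** Let $\varphi$ be a CNF formula with $s$ Boolean variables and $m$ clauses, and let $1\le r<s$. In time $2^{s/(r+1)}(s+m)^{O(1)}$ one can construct a cograph $G$ such that $G\in L(g_r)$ if and only if $\varphi$ is satisfiable.

**Proof.** Split the Boolean variables into nonempty groups $X_0,\dots,X_r$ of size at most $\lceil s/(r+1)\rceil$. For an assignment $\alpha$ to one group, let $J(\alpha)\subseteq\{1,\dots,m\}$ be the set of clauses in which it makes a literal true. Take $b=m+r$. For each assignment $\alpha$ to $X_0$, the graph $G$ has a component
$$a\otimes F_{m+1}\otimes\cdots\otimes F_{m+r}\otimes\bigotimes_{j\in\{1,\dots,m\}\setminus J(\alpha)}F_j.$$
For each $i\ge1$ and each assignment $\alpha$ to $X_i$, it has a component
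$$K_2\otimes F_0\otimes F_{m+i}\otimes\bigotimes_{j\in J(\alpha)}F_j.$$
Empty joins are omitted. The time bound is immediate.

Suppose that $\alpha_0,\dots,\alpha_r$ together satisfy $\varphi$. Allot each clause outside $J(\alpha_0)$ to one $i\ge1$ for which it lies in $J(\alpha_i)$. Replace $x_i$ by the join of $F_{m+i}$ and the tags of the clauses allotted to $i$. Replace $y_i$ by the join of the remaining tags in the component of $\alpha_i$, which include $F_0$. Replace $z$ by the union of the components of all other assignments. This yields $G$.

Conversely, let $G\cong g_r\theta$ and apply Proposition 3. The component $C_0$ comes from an assignment $\alpha_0$ to $X_0$, and $C_1,\dots,C_r$ come from assignments to other groups. Each of $F_{m+1},\dots,F_{m+r}$ appears in one of these $r$ components, so each of $X_1,\dots,X_r$ is represented exactly once. Each tag $F_j$ of a clause outside $J(\alpha_0)$ also appears in one of them. Hence the $r+1$ assignments together satisfy $\varphi$. □

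To apply Lemma 1 in a polynomial time reduction, we need small characteristic sets. Over a one-letter alphabet we cannot mark variables by fresh labels, and a competing pattern may match inside a substituted graph. The next lemma shows that three examples still suffice.

**Lemma 4:** Let $g$ be $p_k$, or $g_r$ with $r\ge2$. One can construct $E_1,E_2,E_3\in L(g)$ in polynomial time such that the following hold for every pattern $q$ with $E_1,E_2,E_3\in L(q)$.

1. $g\preceq q$. In particular, $\{E_1,E_2,E_3\}$ is characteristic for $g$.
2. $L(q)=L(g)$ if and only if $q$ and $g$ have equally many vertices and equally many distinct variables.

**Proof.** The examples are obtained by the following substitutions. For $g_r$ we take $b=3r$.

| | $p_k$ | $g_r$ |
|---|---|---|
| $E_1$ | every variable $\mapsto a$ | every variable $\mapsto a$ |
| $E_2$ | $x\mapsto K_{\ell+1}$, $y_i\mapsto a$ | $z\mapsto K_{2r+1}$, $x_i\mapsto K_2$, $y_i\mapsto K_{2r-3}$ |
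| $E_3$ | $x\mapsto a$, $y_i\mapsto F_{k+i}$ | $z\mapsto a$, $x_i\mapsto F_i$, $y_i\mapsto F_{r+i}$ |

If $q$ has one vertex, it is a variable and both statements are clear. Otherwise $q$ has a coherent embedding in each $E_i$.

*Claim 1.* The tree $T[q]$ has no constant at depth 1, and no variable occurs in it both at depth 1 and deeper.

*Proof of Claim 1.* All components of $E_2$ have the same number of vertices, which exceeds one. So $T[E_2]$ has no leaf at depth 1. The value of an occurrence at depth 1 contains a whole component, whereas the value of a deeper occurrence has fewer vertices than a component.

*Claim 2.* Statement 1 holds for $g_r$.

*Proof of Claim 2.* Since $T[E_1]$ has height 2, $T[q]$ has height at most 2. Take a coherent embedding $\mu$ of $q$ in $E_3$, and identify the nodes of $T[E_3]$ of depth at most 2 with the nodes of $T[g_r]$. Internal nodes of $T[q]$ have depth at most 1, so they are mapped to internal nodes of $T[g_r]$. By Claim 1, constants are mapped to leaves of $T[E_3]$ at depth 2, and these are constants of $g_r$. Thus $\mu$ is also an embedding in $g_r$.

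The components of $E_3$ are pairwise non-isomorphic. By Claim 1, a variable at depth 1 therefore occurs only once in $q$. Two occurrences of one variable at depth 2 have values in $E_3$ with the same multiset of $\otimes$-parts. Distinct variables of $g_r$ received distinct tags, so their values in $g_r$ are also isomorphic. Hence the embedding in $g_r$ is coherent.

*Claim 3.* Statement 1 holds for $p_k$.

*Proof of Claim 3.* First consider a coherent embedding in $E_3$. The nodes at depth 2 of $T[E_3]$ represent $F_1,\dots,F_{2k}$, once each. Hence $T[q]$ has no constant at depth 2. Each internal node at depth 1 of $T[E_3]$ has exactly two children, so the value of an occurrence at depth 2 is a single tag. No other occurrence at depth 2 has that value, and deeper occurrences have values with fewer than $\ell$ vertices. With Claim 1, this shows that every variable at depth 2 occurs only once in $q$.

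Now take a coherent embedding of $q$ in $E_1$. The trees $T[E_1]$ and $T[p_k]$ differ only in the labels of leaves at depths 1 and 2, where $q$ has no constants. So this is also an embedding in $p_k$. Occurrences at depth at least 3 keep their values, and their variables occur only at such depths. The value of a repeated variable at depth 1 cannot contain a component $F_i\otimes a$, because $E_1$ has only one copy of it. That value therefore consists of isolated vertices, which all become $x$ in $p_k$. Hence the embedding in $p_k$ is coherent.

It remains to prove statement 2. Write $g\cong q\sigma$. If $q$ and $g$ have equally many vertices, then $\sigma$ maps each variable of $q$ to a single vertex. If they also have equally many variables, then $\sigma$ is a renaming and the languages are equal.

Conversely, let $L(q)=L(g)$. Comparing smallest members gives $|V(q)|=|V(g)|$, so $T[q]$ is $T[g]$ with some leaves relabeled. Replace every variable of $q$ by a cograph whose cotree is a complete binary tree of height 5. In the result, the only leaves of depth at most 4 are the constants of $q$. Since $g$ embeds in this graph, $q$ has at least as many constants as $g$. So $\sigma$ maps variables to variables.

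Suppose that $\sigma$ is not injective. Then the occurrences of some repeated variable of $g$ do not all carry the same variable in $q$.

- If $g=p_k$, replace distinct variables of $q$ at depth 1 by cliques of distinct sizes, and all other variables by $a$. The result has no three isomorphic components, so it is not in $L(p_k)$.
- If $g=g_r$, replace the variable at depth 1 by $a$, and the other variables by distinct tags. The only component that can be $C_0$ in Proposition 3 contains a tag that appears nowhere else. So the result is not in $L(g_r)$.

Both cases contradict $L(q)=L(g)$. Hence $\sigma$ is a renaming. □

**Theorem 1:** Let $\Sigma$ be any nonempty alphabet, and let $d\ge3$ or $r=\infty$. Then Membership Problem for $\mathcal L_{r,d}$ is NP-complete. Unless P = NP, MINL Problem for $\mathcal L_{r,d}$ is not solvable in polynomial time, and $\mathcal L_{r,d}$ is not polynomial time inductively inferable from positive data.

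**Proof.** Membership is in NP, because an embedding can be guessed and its coherence checked by tree isomorphism. If $d\ge3$, use Lemma 2. If $r=\infty$, use Lemma 3 with $s\ge3$ and the pattern $g_{s-1}$. In either case it is NP-hard to decide whether $G\in L(g)$ for patterns $g\in\mathcal P_{r,d}$ covered by Lemma 4.

By Lemma 1, running a learner on $E_1,E_2,E_3,G$ decides this question. So does solving MINL Problem for $\{E_1,E_2,E_3,G\}$ and applying the counting test of Lemma 4 to the output. □

SETH [13] implies that, for every $\delta>0$, satisfiability of CNF formulas with $s$ variables and $m$ clauses cannot be decided in time $2^{(1-\delta)s}(s+m)^{O(1)}$.

**Theorem 2:** Assume SETH. Let $\Sigma$ be any nonempty alphabet, let $r\ge1$ be finite, and let $0<\varepsilon\le1$. None of the following can be done in time $O(n^{r+1-\varepsilon})$ on inputs of total size $n$:

1. deciding whether a cograph belongs to the fixed language $L(g_r)$;
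2. solving MINL Problem for $\mathcal L_{r,2}$;
3. updating the hypothesis of a learner that infers $\mathcal L_{r,2}$.

**Proof.** An algorithm for task 1, applied to the graph of Lemma 3, would decide satisfiability in time $2^{(1-\varepsilon/(r+1))s}(s+m)^{O(1)}$.

Fix a characteristic set $S$ for $g_r$. Its size is a constant. Lemma 1 reduces task 1 to task 3. It also reduces task 1 to task 2 followed by the test $L(q)=L(g_r)$. Since $S\subseteq L(q)$, the output $q$ lies in a fixed finite set up to renaming, and this test is a table lookup. □

### 3.3 The Classification

The next two theorems are proved in Sects. 4 and 5.

**Theorem 3:** Let $\Sigma$ be any nonempty alphabet and let $r\ge1$ be fixed. Membership Problem for $\mathcal L_{r,2}$ is solvable in time $O(N^{r+3.5})$, where $N=|V(G)|$. For each fixed $g\in\mathcal P_{r,2}$, membership in $L(g)$ is decidable in time $O(N^{r+1})$.

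**Theorem 4:** Let $\Sigma$ be infinite and let $r\ge1$ be fixed. MINL Problem for $\mathcal L_{r,2}$ is solvable in time $O(n^{r+6.5})$ on samples of total size $n$. Moreover, a learner with hypotheses in $\mathcal P_{r,2}$ infers $\mathcal L_{r,2}$ with update time $O(n^{r+6.5})$.

By Theorem 2, the exponent $r+1$ in Theorem 3 is optimal under SETH. Theorems 1, 3 and 4 give our main result.

**Theorem 5:** Let $\Sigma$ be infinite and assume P ≠ NP. For $1\le r\le\infty$ and $2\le d\le\infty$, the following are equivalent.

1. $\mathcal L_{r,d}$ is polynomial time inductively inferable from positive data.
2. MINL Problem for $\mathcal L_{r,d}$ is solvable in polynomial time.
3. Membership Problem for $\mathcal L_{r,d}$ is solvable in polynomial time.
4. $d=2$ and $r$ is finite.

## 4. Polynomial Time Algorithm for the Membership Problem with Two Occurrences

A repeated variable may have exponentially many candidate values, so we cannot enumerate them. Indeed, the proof of Lemma 2, with pairs in place of triples and two copies in place of three, encodes perfect matching in general graphs using one variable that occurs twice. We enumerate one cotree node per repeated variable and find the rest by non-bipartite matching. For linear patterns, this is essentially the algorithm of [19].

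Let $g\in\mathcal P_{r,2}$. We assume $2\le|V(g)|\le N$, since the other cases are trivial. The *type* of a node $c$ of $T[G]$ is the isomorphism class of $G[c]$. Both cotrees and all types can be computed in $O(N^2)$ time [1], [8].

### 4.1 Decomposition into Blocks

A variable of $g$ is *single* if it occurs once. A repeated variable is *pure* if the parents of its two occurrences have the same label, and *mixed* otherwise.

Form a multigraph on the internal nodes of $T[g]$. It has one edge for each pure variable, joining the parents of its occurrences, and loops are allowed. Its connected components are called *blocks*. In each block, fix a node of least depth, the *head*, and a spanning tree rooted at the head. For a non-head node $u$, let $x(u)$ be the variable on the tree edge leading from $u$ toward the head. These variables are distinct.

A *guess* chooses a node $c_x$ of $T[G]$ for each repeated variable $x$. There are at most $(2N)^r$ guesses. For each non-head internal node $u$, let $\pi(u)$ be the parent of $c_{x(u)}$. The guess is *valid* if every such parent exists and has label $\lambda(u)$.

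For an occurrence $h$ of a repeated variable $x$, with parent $u$, define a multiset $R(h)$ of types. If $x$ is mixed, it consists of the types of the $\lambda(u)$-parts of $G[c_x]$. These parts are represented by $c_x$ itself or by its children. If $x$ is pure, it consists of the type of $c_x$ alone.

**Definition 4:** Fix a valid guess. For each node $w$ of $T[g]$ that is not an occurrence, define a set $Y(w)$ of nodes of $T[G]$ as follows.

- If $w$ is a constant, $Y(w)$ is the set of leaves with the same label.
- If $w$ is a non-head internal node, $Y(w)=\{\pi(w)\}$.
- If $w$ is the head of a block $B$, then $Y(w)$ is the set of nodes $v$ with label $\lambda(w)$ for which $(B,v)$ has a solution.

To define a *solution* of $(B,v)$, extend $\pi$ by sending the head to $v$. A solution partitions, for every $u\in B$, the children of $\pi(u)$ into nonempty sets, one for each child of $u$, so that the following hold.

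- **(S1)** A child $w$ that is not an occurrence receives exactly one node, and this node lies in $Y(w)$.
- **(S2)** An occurrence $h$ of a mixed variable receives the multiset of types $R(h)$.
- **(S3)** The two occurrences of a pure variable $x$ receive the same multiset of types, and it contains the type of $c_x$.

All children of nodes in $B$ are deeper than the head of $B$. The sets $Y$ are therefore well defined, in order of decreasing depth of heads.

**Algorithm 1** MATCH$(g,G)$

```
for each valid guess do
    compute the sets Y, taking blocks by decreasing depth of heads
    if the root of T[G] is in Y(root of T[g]) then return "yes"
return "no"
```

**Lemma 5:** Algorithm 1 returns "yes" if and only if $G\in L(g)$.

**Proof.** Let $\mu$ be a coherent embedding of $g$ in $G$. The value of a mixed variable $x$ is a single $\oplus$-part if it is connected, and a single $\otimes$-part otherwise. So the image of one of its occurrences is a single node, which we take as $c_x$. For a pure variable $x$, take $c_x$ from the image of an occurrence. If $x=x(u)$, use the occurrence whose parent is $u$.

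This guess is valid, and $\pi(u)=\mu(u)$ for all non-head internal nodes $u$. By induction on decreasing depth of heads, $\mu$ gives a solution of $(B,\mu(\rho))$ for every block $B$ with head $\rho$. The root is a head, so the algorithm accepts.

Conversely, suppose that a guess is accepted. Map the root to the root and process the blocks by increasing depth of heads. When a block $B$ is reached, its head $\rho$ already has an image $\mu(\rho)\in Y(\rho)$. This is because $\rho$ is the root or its parent lies in a block with a shallower head. Choose a solution of $(B,\mu(\rho))$ and use it to define the images of all children of nodes in $B$.

Every node other than the root receives its image exactly once, from the block of its parent. By (S1), a non-head internal node $u$ receives $\pi(u)$. Thus, for every internal node $u$, the nodes distributed among its children are exactly the children of $\mu(u)$. Labels are preserved by the definition of $Y$ and the validity of the guess. So $\mu$ is an embedding, and (S2) and (S3) make it coherent. □

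### 4.2 Solving a Block by Graph Matching

For a pair $(B,v)$, construct a graph $\Gamma$. It has a *supply* vertex $(u,c)$ for each $u\in B$ and each child $c$ of $\pi(u)$. Each child $w$ of a node $u\in B$ contributes *demand* vertices of one of three kinds.

1. If $w$ is not an occurrence, it has one demand, adjacent to the supplies $(u,c)$ with $c\in Y(w)$.
2. If $w$ is an occurrence of a single variable, it has one demand, adjacent to all supplies $(u,c)$.
3. If $w$ is an occurrence of a repeated variable, it has one demand for each member $\tau$ of $R(w)$, counted with multiplicity. This demand is adjacent to the supplies $(u,c)$ with $c$ of type $\tau$.

For each pure variable whose occurrences have parents $u,u'\in B$, add a *pair edge* between every two distinct supplies $(u,c)$ and $(u',c')$ such that $c$ and $c'$ have the same type. A supply $(u,c)$ is *optional* if some child of $u$ carries a single variable. A matching is *good* if it covers all non-optional vertices.

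**Lemma 6:** The pair $(B,v)$ has a solution if and only if $\Gamma$ has a good matching. If $\Gamma$ has $k$ vertices, this can be decided in $O(k^{2.5})$ time.

**Proof.** Given a solution, match the demands of each child to suitable distinct nodes that it received. After this, the two occurrences of each pure variable are left with equal multisets of types. Match these nodes by pair edges. All remaining supplies belong to single variables and are optional.

Given a good matching, assign to each child the nodes matched to its demands. For each matched pair edge, choose a variable that produced it and give each end to the corresponding occurrence. Give each unmatched supply $(u,c)$ to a child of $u$ that carries a single variable. Every child receives a nonempty set, and (S1)–(S3) hold.

To test for a good matching, add one new optional vertex if $k$ is odd, and make all optional vertices pairwise adjacent. A good matching extends to a perfect matching of the new graph. Conversely, deleting the added edges from a perfect matching leaves a good matching. A perfect matching can be found in $O(k^{2.5})$ time [15]. □

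**Lemma 7:** For one guess, all sets $Y$ can be computed in $O(N^{3.5})$ time. If $g$ is fixed, $O(N)$ time suffices.

**Proof.** At most $2r$ blocks contain the parent of an occurrence of a repeated variable. Each needs $O(N)$ tests on graphs with $O(N)$ vertices, for a total of $O(N^{3.5})$.

Every other block is a single node $u$. Write $ch(v)$ for the number of children of $v$. We reject $v$ at once if $ch(v)<ch(u)$. Otherwise the test costs $O(ch(v)^{2.5})$. Since $\sum_v ch(v)<2N$, the total over all $u$ and $v$ is again $O(N^{3.5})$.

Now let $g$ be fixed. There are $O(1)$ blocks, so it suffices to treat one block $B$. Let $D$ be its set of demands of kinds 1 and 2. Then $|D|=O(1)$. Every vertex of $\Gamma$ outside $D$ has a type, and edges between such vertices join equal types. For a type $\tau$, let $\Phi_\tau$ be the family of sets $D'\subseteq D$ such that $D'$ and the vertices of type $\tau$ induce a subgraph with a good matching.

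The graph $\Gamma$ has a good matching if and only if $D$ is a disjoint union of sets $D_\tau\in\Phi_\tau$, one for each type. At most $|D|$ of these sets are nonempty. Hence the answer depends only on how many types have each possible family, with these tallies capped at $|D|+1$. There are $O(1)$ possible families, so the tallies determine the answer in constant time.

To compute $\Phi_\tau$, group the supplies $(u,c)$ of type $\tau$ by $u$ and by their neighborhood in $D$. Group the demands of kind 3 and type $\tau$ by $u$, and put each member of $D'$ in a group of its own. There are $O(1)$ groups. Each is a clique or an independent set, and any two are completely adjacent or completely nonadjacent.

The existence of a good matching is therefore expressed by a fixed system of linear equations and inequalities over the nonnegative integers. Its unknowns count matching edges within and between groups, and its right-hand sides are the group sizes. By quantifier elimination for Presburger arithmetic [6], solvability is equivalent to a fixed Boolean combination of linear inequalities and congruences in those sizes. So $\Phi_\tau$ is obtained from the group sizes in constant time.

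First compute all group sizes, families and tallies with the supplies of the head omitted. This takes $O(N)$ time. For each candidate $v$, insert its children as supplies, update the affected types, read off the answer and undo the changes. This costs $O(1+ch(v))$, which sums to $O(N)$. □

Theorem 3 follows from Lemmas 5–7 and the bound $(2N)^r$ on the number of guesses.

## 5. Polynomial Time Algorithm for the MINL Problem with Two Occurrences

In this section, $\Sigma$ is infinite and $r$ is fixed. The following fact is the fresh-label argument of [19], with one label per variable.

**Proposition 4:** If $L(f)\subseteq L(g)$, then $f\preceq g$.

**Proof.** Replace the variables of $f$ by distinct labels that occur in neither $f$ nor $g$. The resulting cograph is $g\theta$ for some $\theta$. Turning these labels back into variables inside $\theta$ gives a substitution $\sigma$ with $f\cong g\sigma$. □

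The algorithm of [19] first splits variables and then replaces them by constants. Splitting a repeated variable creates another one, so this route can leave $\mathcal P_{r,2}$ even when its destination lies inside. We avoid the difficulty by also splitting off a whole subgraph of an example in one step.

Fix $G\in S$. A *refinement* of $g$ is one of the following patterns, where $x$ is a variable of $g$ and $\circ\in\{\oplus,\otimes\}$.

- **(R1)** $g\{x/G[c]\}$ for a leaf $c$ of $T[G]$.
- **(R2)** $g\{x/(G[c]\circ x)\}$ for a node $c$ of $T[G]$.
- **(R3)** $g\{x/(x\circ x')\}$ for a new variable $x'$.
- **(R4)** $g\{x/x'\}$ for another variable $x'$ of $g$.

**Algorithm 2** MINL$(S)$

```
g := a single variable
while g has a refinement g' in P(r,2) with S ⊆ L(g') do
    g := g'
return g
```

**Lemma 8:** Let $f,g\in\mathcal P_{r,2}$ and $G\in L(f)\subsetneq L(g)$. Then $g$ has a refinement $g'\in\mathcal P_{r,2}$ with $f\preceq g'$.

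**Proof.** We begin with a counting fact.

*Claim.* If $f\cong g'\sigma'$ and $x\sigma'$ contains a variable for every variable $x$ of $g'$, then $g'\in\mathcal P_{r,2}$.

*Proof of Claim.* Choose a variable $z(x)$ in each $x\sigma'$. A variable $z$ has at least as many occurrences in $f$ as all variables $x$ with $z(x)=z$ together have in $g'$. Since $z$ occurs at most twice, so does each $x$. Moreover, $x\mapsto z(x)$ sends the repeated variables of $g'$ injectively to repeated variables of $f$. This proves the claim.

By Proposition 4, $f\cong g\sigma$ for some $\sigma$. We use the first of the following cases that applies.

1. *Some $x\sigma$ is a constant.* Its label appears in $f$ and hence in $G$. Use (R1).

2. *Some $x\sigma$ has at least two vertices, and one of its $\circ$-parts $F$ has no variable, where $\circ$ is the root label of $T[x\sigma]$.* Then $F\cong f[u]$ for a node $u$ of $T[f]$. This is clear if $g=x$. Otherwise, consider the image of an occurrence of $x$ under the embedding of Proposition 1. It is either one node, whose children give the $\circ$-parts of $x\sigma$, or several nodes, which themselves give these parts. Since $F$ has no variable, an embedding of $f$ in $G$ sends $u$ to a node $c$ with $G[c]\cong F$. Use (R2) with this node and $\circ$.

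3. *Some $x\sigma$ has at least two vertices.* As cases 1 and 2 fail, the image of every variable contains a variable, and $x\sigma\cong f_1\circ f_2$ where both $f_1$ and $f_2$ contain variables. Use (R3), sending $x$ to $f_1$ and $x'$ to $f_2$.

4. *Every $x\sigma$ is a variable.* Since $L(f)\ne L(g)$, two variables of $g$ have the same image. Identify them by (R4).

In every case $f\preceq g'$. In cases 1 and 2 no variable gains an occurrence, so $g'\in\mathcal P_{r,2}$. In cases 3 and 4 this follows from the claim. □

**Lemma 9:** Algorithm 2 solves MINL Problem for $\mathcal L_{r,2}$ in $O(n^{r+6.5})$ time.

**Proof.** The algorithm maintains $g\in\mathcal P_{r,2}$ and $S\subseteq L(g)$. If some $f\in\mathcal P_{r,2}$ satisfies $S\subseteq L(f)\subsetneq L(g)$, then Lemma 8 supplies another step. Hence the output is minimal.

Let $\nu(g)$ be the number of distinct variables of $g$. Every refinement increases $2|V(g)|-\nu(g)$. This quantity is at most $2n$ while $S\subseteq L(g)$, so there are $O(n)$ rounds. Each round examines $O(n^2)$ refinements. By Theorem 3, testing one refinement against $S$ costs
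$$O\Big(\sum_{G'\in S}|V(G')|^{r+3.5}\Big)=O(n^{r+3.5}).$$
This bound also covers the construction of the refinement. □

Theorem 4 follows from Lemma 9, Theorem 3 and Proposition 2.

## 6. Conclusion and Future Work

Over an infinite alphabet, the polynomial time learnability proved in [19] extends to any fixed number of variables that occur twice. Unless P = NP, it extends neither to one variable that occurs three times nor to unboundedly many variables that occur twice. Under SETH, the best exponent of the update time with $r$ such variables lies between $r+1$ and $r+6.5$. The lower bounds hold over every alphabet.

Two questions remain. The first is the exact exponent of the update time; we have matching bounds only for membership in a fixed language. The second is whether $\mathcal L_{r,2}$ is polynomial time inductively inferable over a finite alphabet when $r$ is fixed. Our membership algorithm applies there, but our proof of minimality uses fresh labels.
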